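# Experimental Design for Partially Observed Systems with Small Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be learned about a parameter of a controlled nonlinear system whose dynamics carry noise of small size $\sigma$ and whose sensor is much noisier. If the state were visible, Fisher Information would accumulate at a rate of order $\sigma^{-2}$. We prove a dichotomy for irreducible, controllable systems that have a stable rest state and can be destabilized. Either the parameter acts as a change of coordinates, and the rate stays bounded under every policy, or a periodic open-loop input attains the order $\sigma^{-2}$ through any nonconstant sensor with any fixed noise level. We then bound the leading constant for all adaptive policies by a deterministic control problem that does not involve the sensor. Only trajectories with a zero Lyapunov exponent contribute to it. For observable systems with a repelling equilibrium and sufficiently small sensor noise, we show that the bound is attained for every continuous monotone design criterion. Designing as though the state were observed can have asymptotic efficiency zero.

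## 1 Introduction

Many laboratory systems evolve almost deterministically but can be measured only partially and with considerable error. The experimenter can usually apply an input, such as a current injected into a neuron, and would like to choose it so that the measurements say as much as possible about a parameter $\theta$.

We study the model

$$x_{t+1}=F(x_t,u_t,\theta)+\sigma\xi_t,\qquad y_t=g(x_t)+r\eta_t, \tag{1}$$

in which $x_t$ is hidden, $y_t$ is observed and the input $u_t$ may depend on past observations. Euler schemes for controlled diffusions with additive noise have this form. The aim is to maximize the Fisher Information of the observations when $\sigma\ll r$.

Hooker, Lin and Rogers (2015) proposed maximizing the Full Observation Fisher Information (FOFI) instead, and applying the resulting policy to a filtered state. Thorbergsson and Hooker (2012) showed by example that this can work poorly. They discretized (1) and maximized a truncated version of the true Fisher Information. Their guarantee rests on a strong mixing constant that degenerates with the process noise, and their cost is exponential in the number of lags retained. Other numerical approaches include Maidens and Arcak (2015) and Valenzuela et al. (2016). These works leave open how large the best attainable information is, how it compares with FOFI, and what an optimal experiment does.

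We answer these questions for small $\sigma$ in three steps: (i) a dichotomy for the order of the best information rate, valid for any fixed sensor (Section 2.1); (ii) an upper bound on the leading constant for all adaptive policies, together with policies that attain it (Section 2.2); and (iii) the resulting solution for general multiparameter criteria (Section 2.3). Section 3 gives two examples. Proofs are in the appendices.

Several of the ideas have precedents. For systems without process noise, Horbelt and Timmer (2003) studied estimation rates faster than the usual square root, and Hung (1995) related the difficulty of estimation to shadowing; see the review of McGoff, Mukherjee and Pillai (2015). That criticality helps sensing is a recurring theme in physics (Camalet et al., 2000; Wang et al., 2026). Our equation (2) is a cohomological equation in the sense of Livšic (1972). Gorodetski et al. (2005) produced zero Lyapunov exponents by alternating expansion and contraction. Our feedback read-out is a nonlinear form of the scheme of Schalkwijk and Kailath (1966), in the interpretation of Elia (2004). To our knowledge, neither the dichotomy nor the optimal constant has been obtained before.

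## 2 Framework and Assumptions

In (1) we take $x_t\in\mathbb R^d$, $x_0=0$ and $\theta\in\mathbb R^q$. Inputs and observations are Euclidean vectors. The $\xi_t$ and $\eta_t$ are independent standard normal vectors; other nondegenerate covariances reduce to this by linear changes of variable.

A policy chooses $u_t$ as a measurable function of $y_{1:t}$ and an independent random seed. The data are the seed and $y_{1:T}$. We write $FI_T$ for their Fisher Information at a fixed value $\theta_0$, and $FOFI_T$ for the information when $x_{1:T}$ is also recorded. We fix $\rho>0$ and call a policy *admissible* if $E\sum_{t<T}|u_t|^2\le\rho T$. The letters $c,C$ denote positive constants that do not depend on $\sigma$, $T$ or the policy.

Suppressing $\theta_0$, set $A(x,u)=D_xF$ and $b(x,u)=D_\theta F$. Along a sequence $(x_t,u_t)$ we write $A_t$, $b_t$ and $\Phi(t,s)=A_{t-1}\cdots A_s$. A *trajectory* is a sequence satisfying the noise-free equation $x_{t+1}=F(x_t,u_t)$. A *loop* is a finite trajectory from $0$ to $0$.

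**Assumption 1.**

(a) For $\theta$ near $\theta_0$, $F$ and $g$ are $C^2$ with bounded first and second derivatives. The matrix $A$ has a bounded inverse, and $g$ is not constant.

(b) There is $a<1$ such that every trajectory with zero input satisfies $|x_t|\le Ca^t|x_0|$.

(c) There is $N$ such that, on every trajectory, the Jacobian $D$ of $x_N$ with respect to $u_{0:(N-1)}$ satisfies $DD^\top\succeq cI$.

### 2.1 A Dichotomy

The system is *uniformly stable* if $\|\Phi(t,0)\|\le Ca^t$ on all trajectories, for some $a<1$. It is *destabilizable* if $\|\Phi(t,0)\|$ is unbounded over trajectories and times, as happens when some constant input has a saddle or a repelling equilibrium. Only marginal systems are neither.

The system is *irreducible* if the Jacobians of its loops have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. This always holds for $d=1$, and it holds for $d=2$ if the rest state is a focus.

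Let $q=1$. We call $\theta$ a *change of coordinates* if some bounded $C^1$ vector field $V$ with bounded derivative satisfies

$$b(x,u)=V(F(x,u))-A(x,u)V(x)\qquad\text{for all }x,u. \tag{2}$$

To first order, varying $\theta$ then conjugates the dynamics by $x\mapsto x+(\theta-\theta_0)V(x)$. The best information rate is

$$I^*(\sigma,r)=\limsup_{T\to\infty}\ \sup_{\text{admissible}}FI_T/T .$$

**Theorem 1.** *Let Assumption 1 hold and let $q=1$.*

*(a) If the system is uniformly stable, or if $\theta$ is a change of coordinates, then $I^*(\sigma,r)\le C(1+r^{-2})$ for all small $\sigma$.*

*(b) Suppose the system is irreducible and destabilizable, and $\theta$ is not a change of coordinates. Then for every $r>0$ there is $c(r)>0$ such that, for all small $\sigma$,*

$$c(r)\,\sigma^{-2}\le I^*(\sigma,r)\le C\sigma^{-2}.$$

*The lower bound is attained by a periodic open-loop input of period $O(\log(1/\sigma))$, with values in a finite set that does not depend on $\sigma$.*

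In case (b), hiding the state costs only a constant factor, and no observability is needed. Each period has three stages:

1. The system rests until its state is known to within $O(\sigma)$.
2. It follows a path on which a linear functional of the error is neither damped nor amplified. The effect of $\theta$ on this functional grows linearly in time, and that of the noise only as a square root.
3. An unstable orbit magnifies the result until the sensor can see it.

A logarithmic duration is necessary, since an experiment of length $m$ has $FI_m\le e^{Cm}/r^2$ (Appendix B.1).

### 2.2 The Optimal Constant

We now allow any $q$. Let $\mathcal M_\rho$ be the set of shift-invariant probability laws $\mu$ on two-sided trajectories with $E_\mu|u_0|^2\le\rho$. For a function $\psi$ of the trajectory, let $\psi_t$ be its value on the trajectory shifted by $t$. Let $\mathcal H_\mu$ be the closed subspace of $L^2(\mu;\mathbb R^d)$ consisting of solutions of the adjoint equation

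$$\psi_{t-1}=A_t^\top\psi_t. \tag{3}$$

Project each column of $b_0$ orthogonally onto $\mathcal H_\mu$, call the resulting matrix $\Psi$, and define

$$J(\mu)=E_\mu\,\Psi_0^\top\Psi_0=E_\mu\,\Psi_0^\top b_0. \tag{4}$$

This involves neither $g$ nor $r$. For example, take $q=1$ and a periodic trajectory of period $n$. If $1$ is not a Floquet multiplier then $J=0$. If it is a simple multiplier, with periodic solution $\psi$ of (3), then $J=(\sum_{t<n}\psi_t\cdot b_t)^2/(n\sum_{t<n}|\psi_t|^2)$.

A trajectory is *critical* if zero is one of its Lyapunov exponents. The *occupation law* of an experiment is the law of $(x_{t+s},u_{t+s})_{s\in\mathbb Z}$, where $t$ is uniform on $\{0,\dots,T-1\}$ and the sequence is padded with zeros.

**Theorem 2.** *Let Assumption 1 hold. Consider any sequence of admissible experiments with $\sigma\to0$, $\sigma/r\to0$ and $T\to\infty$. The occupation laws are tight. Along any subsequence on which they converge to a law $\mu$, we have $\mu\in\mathcal M_\rho$ and*

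$$\sigma^2FI_T/T\preceq J(\mu)+o(1)I,\qquad \sigma^2FOFI_T/T\to E_\mu b_0^\top b_0 .$$

*Moreover $J(\mu)\preceq E_\mu[b_0^\top b_0\,1_{\rm critical}]$.*

So every design whose rate is of order $\sigma^{-2}$ spends a positive fraction of its time near critical trajectories. To attain the bound we need a more accurate read-out.

**Assumption 2.**

(a) Any two trajectories with the same inputs satisfy $|x_0-x_0'|\le C\max_{1\le t\le N}|g(x_t)-g(x_t')|$.

(b) There is an equilibrium $x^*=F(x^*,u^*)$ at which all eigenvalues of $A$ have modulus greater than one.

**Theorem 3.** *Under Assumptions 1 and 2 there is $r_0>0$ with the following property. Let $\mu\in\mathcal M_\rho$, $\sigma\to0$ and $T/\log(1/\sigma)\to\infty$. Suppose that either*

*(i) $r\le\sigma^\alpha$ for some fixed $\alpha\in(0,1]$, or*

*(ii) $r\le r_0$, and $\mu$-almost surely no Lyapunov exponent is positive.*

*Then there are admissible policies with $\sigma^2FI_T/T\succeq J(\mu)-o(1)I$.*

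### 2.3 General Design Criteria

These are matrix inequalities, so they cover the determinant, the smallest eigenvalue and the trace at once.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal D$ be continuous and nondecreasing on positive semidefinite matrices. Let $\sigma\to0$, $\sigma/r\to0$ and $T/\log(1/\sigma)\to\infty$. If $r\le\sigma^\alpha$ for some $\alpha\in(0,1)$, or if $d=1$ and $r\le r_0$, then*

$$\sup_{\text{admissible}}\mathcal D(\sigma^2FI_T/T)\longrightarrow\max_{\mu\in\mathcal M_\rho}\mathcal D(J(\mu)).$$

The right side is a deterministic average-reward problem in the variables $(x,\psi)$. No filter appears in it.

## 3 Examples

### 3.1 A Bistable System

Let $d=1$, $g(x)=x$, $\theta_0=0$, $\rho\ge2$ and

$$F(x,u,\theta)=x/2+\tanh(x-5)+\tanh5+\theta(1+e^{-x^2})+u .$$

Here $1/2<A\le3/2$ and $|F(x,0)|\le0.9|x|$, and $x^*=5$ is repelling under a suitable constant input. Both assumptions therefore hold.

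The sensitivity $b=1+e^{-x^2}$ is largest only at $0$. Every asymptotically FOFI-optimal design thus has its limiting law concentrated at the rest state, with $\sigma^2FOFI_T/T\to4$. The rest state is not critical, so Theorem 2 gives $\sigma^2FI_T/T\to0$.

Now consider the fold point $x\approx5.88$, where $A=1$. It is an equilibrium for $u\approx1.23$, and it has $J=b^2>1$. By Theorem 3, for any fixed $r\le r_0$, the best design retains more than a quarter of the best full-observation information. The FOFI design has limiting efficiency zero, even though at rest the state is known to within $O(\sigma)$.

### 3.2 A Neuron Model

Consider a FitzHugh–Nagumo type model with observed voltage $v$ and hidden recovery variable $w$. Its noise-free dynamics are

$$v_{t+1}=v_t+0.1\{-v_t-2w_t+h(v_t,\theta)+u_t\},\qquad w_{t+1}=w_t+0.1(2v_t-w_t),$$

where $h=\theta\{\tanh(v-12)+\tanh12\}$ and $\theta_0=3$.

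The linear part has norm $\sqrt{0.85}$ and $|h|\le|v|/2$, which gives Assumption 1(b). We have $\det A\ge0.85$, and the constant off-diagonal entries of $A$ give controllability and observability with $N=2$. The rest state is a focus. The equilibrium with $v=12$ has eigenvalues of modulus $\sqrt{1.12}$.

Varying $u$ and then $v$ in (2) forces $V$ to be constant, and then $\partial_\theta h$ must be a multiple of $5-\partial_vh$. Comparing limits as $v\to\pm\infty$ shows that it is not. So Theorem 1(b) and Corollary 1 both apply.

## 4 Discussion

FOFI rewards states at which the dynamics are sensitive to $\theta$. When the sensor is much noisier than the dynamics, that sensitivity is useful only if its effect can be stored and later read. The projection (4) measures exactly the part that can.

Our results concern Fisher Information at a given $\theta_0$, and we have not treated the tuning of these designs from a pilot estimate. The constant $c(r)$ has not been optimized. The exact constant at fixed $r$ remains open when $r$ is large or when the optimal law has a positive exponent. Irreducibility cannot simply be removed from Theorem 1, since $\theta$ could act only on a uniformly stable subsystem that is decoupled from the rest.

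## Appendix A: Identities for the Fisher Information

Throughout, $L=\log(1/\sigma)$ and $\sigma$ is small. Under zero input some iterate of $F$ halves the norm. Since $F$ is Lipschitz, solutions of (1) therefore satisfy, for some $a<1$,

$$|x_t|\le Ca^t|x_0|+C\sum_{s<t}a^{t-s}(|u_s|+\sigma|\xi_s|). \tag{5}$$

Given a starting state, a block $u$ of $N$ inputs and a target $z$, integrate $\dot u=D^\top(DD^\top)^{-1}\{z-x_N(u(0))\}$ for unit time. This gives inputs $u'$, depending continuously on these data, with

$$x_N(u')=z,\qquad |u'-u|\le C|z-x_N(u)|. \tag{6}$$

We also use the following consequence of Cauchy–Schwarz, for laws $P,P'$ at total variation distance $\epsilon$:

$$|E_Pf-E_{P'}f|\le\{2\epsilon\,(E_Pf^2+E_{P'}f^2)\}^{1/2}. \tag{7}$$

### A.1 Expressions for the Score

Given the seed, the density $p$ of $(x_{1:T},y_{1:T})$ is a product of Gaussian densities in which each $u_t$ is a function of $y$. Its score is $U=\sigma^{-1}\sum_{t<T}b_t^\top\xi_t$, and the score of the data is $E(U\mid\text{data})$. Hence $FI_T\preceq FOFI_T=\sigma^{-2}\sum_tEb_t^\top b_t$. Expanding the second moment of $E(U\mid\text{data})-S$ shows that, for every square integrable statistic $S$,

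$$FI_T\succeq E[SU^\top+US^\top-SS^\top]. \tag{8}$$

**Lemma 1.** *Let $q=1$ and $v_0=0$. Let $v_1,\dots,v_T$ be bounded $\mathbb R^d$-valued functions of $x_{1:T}$ and the data, $C^1$ in $x$ with bounded derivatives. Set*

$$\tilde U=\sum_{t<T}\Big\{\frac{\xi_t\cdot(b_t+A_tv_t-v_{t+1})}{\sigma}+\operatorname{div}_{x_{t+1}}v_{t+1}+\frac{\eta_{t+1}\cdot Dg(x_{t+1})v_{t+1}}{r}\Big\}. \tag{9}$$

*Then $E(\tilde U\mid\text{data})=E(U\mid\text{data})$. In particular $E\tilde U=0$ and $FI_T\le E\tilde U^2$.*

*Proof.* We have $\nabla_{x_t}\log p=(A_t^\top\xi_t1_{t<T}-\xi_{t-1})/\sigma+Dg(x_t)^\top\eta_t/r$. Thus $p\,(\tilde U-U)=\sum_t\operatorname{div}_{x_t}(pv_t)$, which integrates to zero over $x_{1:T}$. ∎

### A.2 Repeating a Cycle

Our designs repeat a cycle of length $\tau=O(L)$. It consists of $\lceil KL\rceil$ steps of zero input followed by an *active phase*. The inputs of an active phase are bounded by $1/\sigma$, and are determined by its own observations and a fresh seed. Put $W_j=\tau^{-1/2}\sum_{t\in\text{cycle }j}b_t^\top\xi_t$, so that $EW_j=0$ and $E|W_j|^2\le C$.

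**Lemma 2.** *Let $K$ exceed a constant depending only on the system. Then the state at the start of each active phase has $L^2$ norm at most $C\sigma$.*

*Further, let $S_j$ be a function, the same for all $j$, of the seed and observations of the $j$th active phase, with $|S_j|$ bounded independently of $\sigma$. If $E[S_jW_j^\top+W_jS_j^\top-S_jS_j^\top]\succeq H$ for all $j$, then*

$$\sigma^2FI_T\succeq\tau\lfloor T/\tau\rfloor\,(H-O(\sigma)I).$$

*Proof.* The states $X_j$ at the starts of cycles form a Markov chain, with kernel $\mathcal P$ say. By (5), $\|X_j\|_2\le C/\sigma$, and a second application of (5) gives the first claim. Also, given $X_j=x$, we have $\|X_{j+1}\|_2\le C(\sigma^{-1}+\sigma^{10}|x|)$.

We claim that the laws after resting from $x$ and from $0$ are within $\sigma^{10}(1+|x|)$ in total variation. We may assume $|x|\le\sigma^{-10}$. In a suitable norm, $F(\cdot,0)$ is a strict contraction on a ball about $0$. Run both copies with the same noise. By (5), both stay in this ball during the second half of the rest, except with probability $O(Le^{-c/\sigma^2})$. They are then within $\sigma^{12}$ of each other just before the last noise term is added. That Gaussian step makes the total variation at most $\sigma^{11}$, which proves the claim.

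Let $[f]=\sup_x|f(x)-f(0)|/(1+|x|)$. The claim and (7) give $[\mathcal Pf]\le C\sigma^4[f]$. The function $f(x)=E(S_j\mid X_j=x)$ has $[f]\le C\sigma^{10}$. So for $i<j$, the covariance of $S_j$ with $S_i$ or $W_i$ is at most $C\sigma^9(C\sigma^4)^{j-i-1}$. For $i>j$, $S_j$ and $W_i$ are uncorrelated. Now apply (8) with $S=\sigma^{-1}\tau^{1/2}\sum_j(S_j-ES_j)$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Bounded Information

Suppose (2) holds, and take $v_t=V(x_t)$ for $t\ge1$ in (9). For $t\ge1$,

$$b_t+A_tv_t-v_{t+1}=V(F(x_t,u_t))-V(F(x_t,u_t)+\sigma\xi_t)=O(\sigma|\xi_t|).$$

By Gaussian integration by parts, the summands of (9) are martingale differences. All but the first have second moment at most $C(1+r^{-2})$. Hence $FI_T\le CT(1+r^{-2})+C\sigma^{-2}$.

For the stable case, regard $\xi$ rather than $x$ as the missing data. The complete score is then $r^{-1}\sum_t\eta_t\cdot Dg(x_t)s_t$, where $s_0=0$ and $s_{t+1}=A_ts_t+b_t$. So $FI_T\le Cr^{-2}\sum_tE|s_t|^2$, which is at most $e^{CT}/r^2$ for any system.

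Under uniform stability, choose $t_0$ with $\|\Phi(t_0,0)\|\le1/4$ on all trajectories. Compare the noisy path with the trajectory that has the same state at time $t$ and the same inputs. This gives $\|\Phi(t+t_0,t)\|\le1/4+C\sigma\sum_{t\le i<t+t_0}|\xi_i|$. Thus $\|s_{t+t_0}\|_2\le\frac12\|s_t\|_2+C$, and part (a) follows.

The upper bound in (b) is $FI_T\le FOFI_T$. The rest of this appendix proves the lower bound.

### B.2 Loops

Let $Q=A(0,0)$ and $v_*=(I-Q)^{-1}b(0,0)$. Along a trajectory starting at $0$, solve $s_{t+1}=A_ts_t+b_t$ with $s_0=v_*$. For a loop $\gamma$, let $M_\gamma$ be its Jacobian and let $m_\gamma=s_{\rm end}-v_*$. A step at rest has $M=Q$ and $m=0$. For $\gamma$ followed by $\gamma'$,

$$M_{\gamma\gamma'}=M_{\gamma'}M_\gamma,\qquad m_{\gamma\gamma'}=M_{\gamma'}m_\gamma+m_{\gamma'}. \tag{10}$$

By (6), any finite trajectory extends to a loop by adding $N$ steps at each end. Since $A^{-1}$ is bounded and the system is destabilizable, the semigroup $\mathcal G=\{M_\gamma\}$ is unbounded.

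**Lemma 3.** *The set $\{m_\gamma\}$ is unbounded.*

*Proof.* Suppose first that every $m_\gamma$ is zero. Extend two trajectories from $0$ to $x$ by a common return path. Since $A$ is invertible, they give the same value of $s$ at $x$, which we call $V(x)$. This $V$ satisfies (2). We have $V(x_N(u))=s_N(u)$, where $s_N$ is bounded and $C^1$ with bounded derivative. The map $u\mapsto x_N(u)$ is a surjective submersion whose derivative has a bounded right inverse. So $V$ is bounded and $C^1$ with bounded derivative, contrary to hypothesis.

By (10) the span of the $m_\gamma$ is invariant under $\mathcal G$, so it is $\mathbb R^d$. If the $m_\gamma$ were bounded, (10) would then make $\mathcal G$ bounded. ∎

By irreducibility, $\mathcal Gv$ spans $\mathbb R^d$ for every $v\neq0$. Compactness gives a finite set $\mathcal K\subset\mathcal G$ with

$$\max_{D\in\mathcal K}|\phi\cdot Dv|\ge c|\phi||v|,\qquad\text{and hence}\qquad\max_{D\in\mathcal K}\|XDY\|\ge c\|X\|\|Y\| \tag{11}$$

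for all vectors $\phi,v$ and matrices $X,Y$.

### B.3 An Amplifying Loop

Let $\mathcal S$ be the closure of $\{aM:a>0,\ M\in\mathcal G\}$, which is again a semigroup. Let $k$ be the least rank of a nonzero element of $\mathcal S$. This is the proximal dimension, and the next argument is a standard one (see Benoist and Quint, 2016). Write $\varsigma_k$ for the $k$th largest singular value. By compactness,

$$\varsigma_k(X)\ge c\|X\|\qquad(X\in\mathcal S). \tag{12}$$

**Lemma 4.** *There are $P\in\mathcal G$, $\lambda>1$ and a spectral projection $\Pi$ of $P$ with the following properties. The projection $\Pi$ has rank $k$ and belongs to $\mathcal S$. The spectral radius of $P(I-\Pi)$ is less than $\lambda$. On the range of $\Pi$, $c\lambda^i|v|\le|P^iv|\le C\lambda^i|v|$ for all $i\ge0$.*

*Proof.* Choose $M_j\in\mathcal G$ such that $M_j/\|M_j\|$ tends to a matrix $\pi$ of rank $k$. By (11), we may replace $M_j$ by $M_jD_jM_j'$, with $M_j'\in\mathcal G$ very large, and pass to a subsequence. The new limit is nonzero and has rank at most $k$. So we may assume $\|M_j\|\to\infty$.

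The linear span $\mathcal A$ of $\mathcal G$ is an algebra containing $\pi$. Take $v$ with $\pi v\ne0$. By irreducibility, some $X\in\mathcal A$ has $X\pi v=v$. Then some positive power of $X\pi$ has nonzero trace. That power lies in $\mathcal A\pi$, so $\operatorname{tr}(D\pi)\neq0$ for some $D\in\mathcal G$.

All positive powers of $D\pi$ are therefore nonzero, and so have rank $k$. Thus $D\pi$ has exactly $k$ nonzero eigenvalues, counted with multiplicity. For large $j$, the matrix $P=DM_j$ has $k$ eigenvalues whose moduli exceed $1$ and exceed the moduli of all the others. Let $\Pi$ be their spectral projection, with range $\mathcal E$.

Since $\|P^i(I-\Pi)\|=o(\|P^i\|)$, (12) shows that the singular values of $P^i|_{\mathcal E}$ are comparable, uniformly in $i$. Their product is $\lambda^{ki}$, where $\lambda=|\det P|_{\mathcal E}|^{1/k}$. This gives the two-sided bound. It follows that $P|_{\mathcal E}/\lambda$ generates a relatively compact group. So $(P/\lambda)^i\to\Pi$ along a subsequence, and $\Pi\in\mathcal S$. ∎

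### B.4 A Storing Loop

**Lemma 5.** *For every $n$ there is a loop of length $n_1\in[n,Cn]$, concatenated from a fixed finite set of loops, such that $\|\Pi\Phi(n_1,t)\|\le C$ for $0\le t\le n_1$, and such that*

$$s:=\sum_{t<n_1}\Pi\Phi(n_1,t+1)b_t\qquad\text{satisfies}\qquad|s|\ge cn-C .$$

*Proof.* Let $\Gamma=\{\psi:\sup_\gamma\psi\cdot m_\gamma<\infty\}$. This is a convex cone. By (10) it is invariant under $\mathcal G^\top$, which is also irreducible. By Lemma 3 it is not $\mathbb R^d$.

We first find a closed cone $\mathcal C$ that is invariant under $\mathcal G^\top$, has nonempty interior, and meets $\Gamma$ only at $0$. If $\Gamma=\{0\}$, take $\mathcal C=\mathbb R^d$. Otherwise $\Gamma$ spans $\mathbb R^d$, so it has interior. By convexity $\bar\Gamma\ne\mathbb R^d$. The invariant subspace $\bar\Gamma\cap-\bar\Gamma$ is then $\{0\}$, and we take $\mathcal C=-\bar\Gamma$.

Next we show that each unit $\psi\in\mathcal C$ has two loops with gain $\psi\cdot m>1$: a *down* loop with $|M^\top\psi|<1$ and an *up* loop with $|M^\top\psi|>1$. Since $\psi\notin\Gamma$, we can start from a loop of arbitrarily large gain.

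- For a down loop, prefix many steps at rest. This leaves $m$ unchanged and sends $M^\top\psi$ to zero.
- For an up loop, note that by (11) and unboundedness there is a finite set of loops such that each covector is at least doubled in norm by one of their transposed Jacobians. Prefix such loops until $|M^\top\psi|>1$. The norms encountered before that moment sum to at most $2$. By (10), the gain changes by at most a fixed constant.

These are open conditions on $\psi$, so finitely many loops serve all unit vectors of $\mathcal C$.

Since $\Pi\in\mathcal S$, we have $\Pi^\top\mathcal C\subset\mathcal C$. As $\mathcal C$ has interior, it contains a unit vector $\psi_0$ with $\Pi^\top\psi_0=\psi_0$. Given $\psi_{i-1}$, let $\gamma_i$ be a down loop for its direction if $|\psi_{i-1}|>1$, and an up loop otherwise. Set $\psi_i=M_{\gamma_i}^\top\psi_{i-1}$. Then $c\le|\psi_i|\le C$ for all $i$.

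Run the loops in the order $\gamma_n,\dots,\gamma_1$. By (10), the resulting loop satisfies

$$\psi_0\cdot\Pi m=\sum_{i=1}^n\psi_{i-1}\cdot m_{\gamma_i}\ge cn .$$

Let $X_i=\Pi M_{\gamma_1}\cdots M_{\gamma_i}\in\mathcal S$. Its range is $\mathcal E$, and $\psi_0$ is not orthogonal to $\mathcal E$. So (12) gives $\|X_i\|\le C|X_i^\top\psi_0|=C|\psi_i|\le C$. The pieces have bounded length, so $\|\Pi\Phi(n_1,t)\|\le C$ for all $t$. Finally, $s=\Pi m+\Pi v_*-X_nv_*$. ∎

### B.5 The Experiment

Choose $\alpha\in(0,1/2)$ such that the spectral radius of $P(I-\Pi)$ is less than $\lambda^{1-\alpha}$. Let $n=\lceil\beta L\rceil$, with $\beta>0$ so small that $\|\Phi(t,t')\|\le\sigma^{-\alpha/8}$ within the storing loop. For a small constant $\delta>0$, put $\epsilon_i=\lambda^i\sigma\sqrt n$, and let $l$ be the largest integer with $\epsilon_l\le\delta$. The constants below do not depend on $\delta$.

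Fix a trajectory from $0$ to a point $x^\sharp$ at which a component $g_1$ of $g$ has nonzero gradient. Let $\phi\ne0$ be that gradient pulled back to the start of the trajectory. By (11) and Lemmas 4 and 5, choose $D\in\mathcal K$ with $|\phi\cdot DP^ls|\ge c\lambda^ln$.

The active phase applies the inputs of the storing loop, then $l$ copies of the loop of $P$, then the loop of $D$, and then the path to $x^\sharp$. It has length $O(L)$ and uses finitely many input values. For large $K$ the design is admissible, and $\tau$ is of the same order as $n$.

*Storage.* Let $e_t$ be the deviation from the planned trajectory, and set

$$Z=n^{-1/2}\sum_{t<n_1}\Pi\Phi(n_1,t+1)\xi_t,$$

with $\Phi$ taken along the planned trajectory. This is Gaussian with bounded covariance. We work on the event that $|Z|\le\delta^{-1/4}$, $|e_0|\le\sigma n^{1/4}$, and $|\xi_t|\le n^{1/4}$ throughout the active phase. By Lemma 2, its complement has probability at most $Ce^{-c/\sqrt\delta}+o(1)$, uniformly over cycles.

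We have $e_{t+1}=A_te_t+\sigma\xi_t+O(|e_t|^2)$. By induction, $|e_t|\le\sigma^{1-\alpha/4}$ during storage. Indeed, the linear terms contribute $O(n^{5/4}\sigma^{1-\alpha/8})$ and the quadratic terms contribute $O(n\sigma^{2-5\alpha/8})=o(\sigma)$. The deviation $z_0=e_{n_1}$ therefore satisfies

$$|z_0|\le\sigma^{1-\alpha/4},\qquad\Pi z_0=\sigma\sqrt n\,(Z+o(1)).$$

*Amplification.* After $i$ amplifying loops the deviation $z_i$ obeys $z_{i+1}=Pz_i+O(|z_i|^2+\sigma n^{1/4})$. The linear part is

$$P^iz_0=\sigma\sqrt n\,P^iZ+o(\epsilon_i)+O(\lambda^{(1-\alpha)i}\sigma^{1-\alpha/4}).$$

We claim that, for $i\le l$,

$$|z_i|\le C_1\big(\epsilon_i\delta^{-1/4}+\lambda^{(1-\alpha)i}\sigma^{1-\alpha/4}\big).$$

If this holds for all $i'<i$ then, since $\lambda^l\le1/\sigma$,

$$|z_i-P^iz_0|\le C\epsilon_i\sum_{i'<i}\frac{|z_{i'}|^2+\sigma n^{1/4}}{\epsilon_{i'}}\le C\epsilon_i\big(C_1^2\delta^{1/2}+C_1^2\sigma^{3\alpha/2}+n^{-1/4}\big).$$

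The induction closes on choosing $C_1$ large, then $\delta$ small, then $\sigma$ small. At $i=l$ we obtain $z_l=\sigma\sqrt nP^lZ+O(\delta^{3/2})+o(1)$.

*Measurement.* Let $\Delta=g_1(x_{\rm end})-g_1(x^\sharp)$ and $G=\sigma\sqrt n\,\phi\cdot DP^lZ$, so that $|G|\le C\delta|Z|$. On our event, $\sin\Delta=G+O(\delta^{3/2})+o(1)$. Including the complement gives

$$\|\sin\Delta-G\|_2\le C\delta^{3/2}+o(1).$$

During storage, the expectation of $b$ along the actual path differs from its planned value by $o(1)$, uniformly in time. Orthogonality of martingale differences gives

$$|E\,GW_j|=\sigma\tau^{-1/2}\,\big|\phi\cdot DP^ls+o(\lambda^ln)\big|\ge c\delta .$$

Let $S_j^\circ=e^{r^2/2}\sin\{y_{{\rm end},1}-g_1(x^\sharp)\}$. Averaging over the last observation error gives $ES_j^\circ W_j=E(W_j\sin\Delta)$. Fix $\delta$ so small that this has modulus at least some $c_1>0$. Its sign does not depend on $j$. With that sign, $S_j=\pm c_1e^{-r^2}S_j^\circ$ satisfies $E(2S_jW_j-S_j^2)\ge c_1^2e^{-r^2}$. Lemma 2 completes the proof. ∎

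## Appendix C: Proof of Theorem 2

By (5) and admissibility, $T^{-1}\sum_tE(|x_t|^2+|u_t|^2)\le C$. So the occupation laws are tight. Any limit $\mu$ is shift invariant because $T\to\infty$, and is carried by trajectories because $\sigma\to0$. It satisfies the power bound by Fatou's lemma. The statement about FOFI follows because $b$ is bounded and continuous.

For the bound on $FI_T$ it suffices to treat one direction in parameter space, so let $q=1$. For $v,\psi\in L^2(\mu;\mathbb R^d)$, stationarity gives

$$E_\mu\,\psi_0\cdot(v_1-A_0v_0)=E_\mu(\psi_{-1}-A_0^\top\psi_0)\cdot v_0 .$$

Thus $\mathcal H_\mu$ is the orthogonal complement of $\{v_1-A_0v_0\}$, and

$$J(\mu)=\inf_vE_\mu|b_0+A_0v_0-v_1|^2. \tag{13}$$

By density we may restrict to smooth, compactly supported functions $v$ of the coordinates in a finite window $[-w,w]$. Fix one.

Divide time into blocks of a fixed length $n$. In Lemma 1, let $v_t$ be $v$ evaluated on the actual path shifted by $t$ when $[t-w,t+w]$ lies strictly inside a complete block, and let $v_t=0$ otherwise. Let $\tilde U_j$ be the part of (9) belonging to block $j$. Applying Lemma 1 to one block, conditionally on the whole past, shows that the $\tilde U_j$ are martingale differences. Hence $FI_T\le\sum_jE\tilde U_j^2$. With $h_t=b_t+A_tv_t-v_{t+1}$,

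$$\sigma\tilde U_j=\sum_{t\in\text{block }j}\xi_t\cdot h_t+O_{L^2}(\sigma+\sigma/r).$$

The $h_t$ depend on later states and inputs, so this sum needs care. Let $\bar x_t$ be the noise-free path that starts from the actual state at the beginning of the block and uses the actual inputs. Define $\bar h_t$ from $(\bar x,u)$. Both $|x_t-\bar x_t|$ and $|h_t-\bar h_t|$ are at most $C_n\sigma\sum_{\rm block}|\xi_i|$.

Condition on the past. Compare the true law of the block's $(\xi,y)$ with the law obtained by generating $y_t=g(\bar x_t)+r\eta_t$ under the same policy. Their Kullback–Leibler divergence is

$$\sum_tE|g(x_t)-g(\bar x_t)|^2/(2r^2)\le C_n\sigma^2/r^2\to0 .$$

Under the second law $\bar h$ is independent of $\xi$, so $(\sum\xi_t\cdot\bar h_t)^2-\sum|\bar h_t|^2$ has mean zero. Its second moment is bounded under both laws. Pinsker's inequality and (7) therefore give

$$\sigma^2E\tilde U_j^2=\sum_{t\in\text{block }j}E|h_t|^2+o(1),$$

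uniformly over blocks and policies. Summing and using weak convergence,

$$\limsup\sigma^2FI_T/T\le E_\mu|b_0+A_0v_0-v_1|^2+C_v/n .$$

Let $n\to\infty$ and apply (13).

For the last claim we use the theorem of Oseledets (1968). Since $A^{\pm1}$ are bounded, $\mu$-almost every trajectory has exponents $\lambda_1,\dots,\lambda_d$ and a basis $f_1,\dots,f_d$ with

$$|\Phi(t,0)f_i|=e^{\lambda_it+o(t)},\qquad|\det\Phi(t,0)|=e^{t\sum\lambda_i+o(t)} .$$

The matrices $B_t$ with columns $e^{-\lambda_it}\Phi(t,0)f_i$ then satisfy

$$A_tB_t=B_{t+1}\operatorname{diag}(e^{\lambda_i}),\qquad\|B_t^{\pm1}\|=e^{o(t)}. \tag{14}$$

If $\psi$ solves (3), the $i$th coordinate of $B_t^\top\psi_{t-1}$ is a constant times $e^{-\lambda_it}$. So on the set $\{\psi\ne0\}$, $t^{-1}\log|\psi_t|$ tends to some $-\lambda_i$. By Poincaré recurrence this limit is zero. Elements of $\mathcal H_\mu$ thus vanish off the critical set, and $\Psi$ is also the projection of $b_01_{\rm critical}$. The stated inequality follows. ∎

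## Appendix D: Proof of Theorem 3

### D.1 Tracking and Read-out

Put $\nu_t=\sigma|\xi_t|+r|\eta_{t+1}|$.

**Lemma 6.** *For any trajectory $(\bar x_t,\bar u_t)$ there is a feedback rule under which*

$$|u_t-\bar u_t|+|x_{t+1}-\bar x_{t+1}|\le C\max_{t-3N<i\le t,\ i\ge0}\nu_i+C|x_0-\bar x_0|\,1_{t<2N}.$$

*Proof.* Use blocks of $N$ steps, and apply $\bar u$ in the first. After each block, find the trajectory with the inputs just used that best fits that block's observations in maximum norm. By Assumption 2(a), its endpoint estimates the current state to within $C$ times the largest $\nu_i$ in the block.

In the next block, use (6) to steer this estimate to the reference trajectory. The deviation at the end of that block is bounded by $C$ times the noise in the last two blocks. By (6) and the Lipschitz property, inputs and states within a block deviate by at most $C$ times the noise so far in the last three. The initial deviation affects only the first two blocks. ∎

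**Lemma 7.** *There is $r_0>0$ such that the following holds for $r\le r_0$. Tracking $(x^*,u^*)$ for $O(L)$ steps from an unknown state $x_0$ yields an estimate of $x_0$ whose error is at most $C\sigma L^{1/4}$ with probability $1-o(1)$, uniformly in $x_0$.*

*Proof.* By Hadamard's global inverse theorem, a $C^1$ map of $\mathbb R^d$ whose derivative has a bounded inverse is a diffeomorphism. So $G_u=F(\cdot,u)^{-1}$ exists and is Lipschitz. Choose a norm and constants $\chi,\Lambda,\epsilon>0$ such that $\|DG_u\|\le e^\Lambda$ everywhere, and $\|DG_u(z)\|\le e^{-2\chi}$ when $|z-x^*|\le4\epsilon$ and $|u-u^*|\le\epsilon$.

Track for $2\ell$ steps, where $\ell=\lceil L/\chi\rceil$. Call step $t$ *good* if $t\ge2N$ and the bound in Lemma 6 is at most $\epsilon$. Set $w_t=-2\chi$ for good steps and $w_t=\Lambda$ for the others. Within each residue class modulo $3N$, the $w_t$ are independent. For $t\ge2N$, a step is bad with probability at most $p$, which we make small by the choice of $r_0$.

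Hölder's inequality over the residue classes gives $E\exp(w_t+\dots+w_i)\le Ce^{-\chi(i-t)}$. So $H_t=\sum_{t\le i<2\ell}\exp(w_t+\dots+w_i)$ has bounded mean. With probability $1-o(1)$ we therefore have

$$H_0\le L^{1/8},\qquad\max_tH_t\le L^2,\qquad\max_t|\xi_t|\le L^{1/8},$$

and at most $3p\ell$ steps are bad. We work on this event.

Call a time $s$ *regular* if $\sum_{t\le i<s}w_i\le-\chi(s-t)$ for all $0\le t<s$. An irregular $s$ ends an interval in which the proportion of bad steps exceeds $\chi/(\Lambda+2\chi)$. Selecting such intervals greedily from the right shows that at most $3p\ell(\Lambda+2\chi)/\chi$ times are irregular. For small $p$, more than half of the times in $(\ell,2\ell]$ are regular.

For each $s\in(\ell,2\ell]$, set $z^s_s=x^*$ and $z^s_t=G_{u_t}(z^s_{t+1})$. Recall that $x_t=G_{u_t}(x_{t+1}-\sigma\xi_t)$. If $s$ is regular then step $s-1$ is good, so $|z_s^s-x_s|\le\epsilon$. Backward induction gives

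$$|z^s_t-x_t|\le\epsilon e^{-\chi(s-t)}+\sigma L^{1/8}H_t\le2\epsilon,$$

where the last inequality keeps each good step inside the region of contraction. In particular $|z_0^s-x_0|\le C\sigma L^{1/4}$. The coordinatewise median of the $z_0^s$ is the required estimate. ∎

### D.2 The Policy

Fix a large constant $\kappa$ and put $n=\lceil\kappa L\rceil$. The seed of each active phase is a trajectory $(\bar x_t,\bar u_t)$ drawn from $\mu$. The phase proceeds as follows.

1. Apply the $N$ inputs that steer $0$ to $\bar x_0$, and call the arrival time $0$.
2. Follow the trajectory for $n$ steps. Use Lemma 6 in case (i), and the open-loop inputs $\bar u_t$ in case (ii).
3. Estimate $x_n$ by Lemma 7.

If an input would exceed $1/\sigma$, use zero input for the rest of the phase. This can only reduce the energy.

By (5) and stationarity, $E_\mu|\bar x_0|^2\le C\rho$. Together with (6) and Lemma 6, this bounds the expected energy of the phase by $\rho n+CL$, where $C$ does not depend on $\kappa$ once $\sigma$ is small. In particular, the limit $1/\sigma$ is reached with probability $o(1)$.

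Take $K\ge C/\rho$, large enough for Lemma 2. Run $\lfloor T/\tau\rfloor$ cycles and use zero input afterwards. This policy is admissible, and $n/\tau\ge1-C/\kappa$.

### D.3 Recovering the Projected Score

Below, $A_t$ and $\Psi_t$ are evaluated on the seed trajectory. All probability statements are uniform over cycles, by Lemma 2.

Pass to the coordinates (14). Solve forwards in those with $\lambda_i\le0$ and backwards in the others. This shows that, for almost every seed, every sequence $e_0,\dots,e_n$ satisfies

$$\max_t|e_t|\le e^{o(n)}\Big(|e_0|+|e_n|+\max_{t<n}|e_{t+1}-A_te_t|\Big). \tag{15}$$

If no exponent is positive, the term $|e_n|$ can be dropped, and the bound also holds on every initial segment. Note that $e^{o(n)}=\sigma^{-o(1)}$.

Put $\alpha=1$ in case (ii). In both cases $x_0-\bar x_0=O_P(\sigma)$, and with probability $1-o(1)$,

$$|x_t-\bar x_t|\le\sigma^{\alpha/2}\quad(t\le n),\qquad|u_t-\bar u_t|\le\sigma^{\alpha/2}\quad(t<n). \tag{16}$$

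In case (i) this follows from Lemma 6. In case (ii) it follows by induction from the forward form of (15), since the deviation has residuals $\sigma\xi_t+O(|x_t-\bar x_t|^2)$ and so stays below $\sigma^{2/3}$.

From the data, measurably select a path $\hat x_0,\dots,\hat x_n$ with the following properties:

- $\hat x_0=\bar x_0$, and $\hat x_n$ is the estimate from Lemma 7;
- $|\hat x_t-\bar x_t|\le2\sigma^{\alpha/2}$ for all $t$;
- the residuals $\hat\xi_t=\{\hat x_{t+1}-F(\hat x_t,u_t)\}/\sigma$ satisfy $|\hat\xi_t|\le L$.

If there is no such path, set $\hat\xi=0$. With probability $1-o(1)$ one exists, because the true path with its two endpoints replaced qualifies.

Let $e_t=x_t-\hat x_t$. By (16),

$$e_{t+1}-A_te_t=\sigma(\xi_t-\hat\xi_t)+O(\sigma^{\alpha/2}|e_t|). \tag{17}$$

Since $|e_0|+|e_n|=O_P(\sigma L^{1/4})$, inequality (15) gives $\max_t|e_t|\le\sigma^{1-\alpha/4}$ with probability $1-o(1)$. Now multiply (17) by $\Psi_t^\top$ and sum. The left side telescopes by (3), so

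$$\sigma\sum_{t<n}\Psi_t^\top(\xi_t-\hat\xi_t)=\Psi_{n-1}^\top e_n-\Psi_{-1}^\top e_0+O_P(n\sigma^{1+\alpha/4})=O_P(\sigma L^{1/4}).$$

Hence the statistic $\hat Z=\tau^{-1/2}\sum_{t<n}\Psi_t^\top\hat\xi_t$ differs by $o_P(1)$ from $Z=\tau^{-1/2}\sum_{t<n}\Psi_t^\top\xi_t$.

Given the seed, $Z$ is Gaussian, and the trace of its covariance is at most $n^{-1}\sum_{t<n}\operatorname{tr}\Psi_t^\top\Psi_t$. These averages are uniformly integrable, and therefore so is $|Z|^2$. Let $S_j$ be the projection of $\hat Z$ onto the ball of radius $R$. Then $\|S_j-Z\|_2\le\epsilon_R+o(1)$, where $\epsilon_R\to0$ as $R\to\infty$.

By orthogonality of martingale differences, (4) and (16),

$$EZZ^\top=\frac n\tau J(\mu),\qquad EZW_j^\top=\frac1\tau\sum_{t<n}E\,\Psi_t^\top b(x_t,u_t)=\frac n\tau J(\mu)+o(1).$$

Lemma 2 and $T/\tau\to\infty$ now give

$$\sigma^2FI_T/T\succeq J(\mu)-\{C/\kappa+C\epsilon_R+o(1)\}I .$$

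Letting $\kappa$ and $R$ tend to infinity sufficiently slowly proves the theorem. ∎

### D.4 Proof of Corollary 1

The matrices $\sigma^2FI_T/T$ are bounded. Applying Theorem 2 to a subsequence of nearly optimal policies shows that the upper limit is at most $\mathcal D(J(\mu))$ for some $\mu\in\mathcal M_\rho$. If $r\le\sigma^\alpha$, Theorem 3(i) shows that the lower limit is at least $\mathcal D(J(\mu))$ for every $\mu\in\mathcal M_\rho$. This gives the limit and shows that the maximum is attained.

If $d=1$, move the mass that $\mu$ gives to noncritical trajectories to the rest state. The new law belongs to $\mathcal M_\rho$ and has no positive exponent. It has the same $J$, because elements of $\mathcal H_\mu$ vanish off the critical set. So Theorem 3(ii) supplies the lower bound. ∎
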